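# Optimal Type-II Risk of Manifold Two-Sample Tests: Studentized Integral Probability Metric with Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the type-II risk of two-sample tests at a fixed level, for $\gamma$-Hölder densities $p,q$ on an unknown $d$-dimensional manifold. Wang, Chen, Zhao, Liao and Xie bounded this risk by a negative power of the sample size, using an integral probability metric (IPM) over neural networks. Kernel tests are known to reach $(\rho+o(1))^N$, where $N$ is the total sample size, $\theta\le1/2$ is the fraction of observations drawn from $q$, and $\rho=\int p^{1-\theta}q^\theta$. We determine the optimal size of the $o(1)$ term. Among tests with a distribution-free level, its minimax order is
$$\max\{N^{-\theta\gamma/(\theta\gamma+d)},\,N^{-1/2}\},$$
up to a factor $\sqrt{\log N}$ at the critical value $\theta\gamma=d$. The ratio of the sample sizes thus enters the exponent. One studentized neural network IPM test attains this order without knowing the manifold, its dimension or the smoothness. Ordinary IPM tests with the usual deterministic thresholds miss it by a power of $N$, whatever their critic class.

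*Keywords:* Two-sample testing, Error exponents, Hölder densities, Deep neural networks

## 1 Introduction

A two-sample test decides whether two data sets were generated by the same distribution. In applications such as anomaly detection, the false alarm probability is fixed in advance, and the test is judged by how rarely it misses a true difference. This second probability is the type-II risk.

High-dimensional data often lie on a manifold of much smaller dimension, and neural networks can exploit such a manifold without being given its charts. Wang et al. (2023) used this fact to build a neural network IPM test. For two samples of size $n$ from $\gamma$-Hölder densities on a $d$-dimensional manifold, their main theorem bounds the type-II risk by $O(n^{-\gamma/d})$. It applies once the Hölder IPM between the distributions exceeds a multiple of $n^{-\gamma/(2\gamma+d)}\log^2n$.

In this work we ask how small the type-II risk can be under the same assumptions. Its best exponential rate of decay is known (Zhu et al., 2021) and involves neither $d$ nor $\gamma$. We find the next term, which involves both, and we give a neural network test that attains it.

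### 1.1 Summary of main results

We observe independent samples $x_1,\dots,x_n\sim p$ and $y_1,\dots,y_m\sim q$ with $m\le n$, and test $H_0:p=q$. Put $N=n+m$ and $\theta=m/N$. Densities are taken with respect to the normalized volume measure $\mu$ of the manifold $\mathcal U$. A possibly randomized test has *level* $\eta$ if its type-I risk is at most $\eta$ under every distribution on $\mathcal U$.

Write $\mathcal R(\mathcal T;p,q)$ for the type-II risk of a test $\mathcal T$. Define the *affinity* $\rho$, the *excess* $\mathcal E$ and the rate $\psi_N$ by
$$\rho(p,q)=\int p^{1-\theta}q^\theta\,d\mu,\qquad \mathcal R(\mathcal T;p,q)=\big[\rho(p,q)+\mathcal E(\mathcal T;p,q)\big]^N,$$
$$\psi_N=\max\{N^{-\theta\gamma/(\theta\gamma+d)},\,N^{-1/2}\}.$$

**Theorem (Informal version of Theorems 1 and 3).** *Let $\mathcal P$ be the set of densities in a sufficiently large $\gamma$-Hölder ball on $\mathcal U$. Fix $\eta\in(0,1/2)$ and $\theta$ with $\theta\gamma\ne d$. Then*
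$$\inf_{\mathcal T\text{ of level }\eta}\ \sup_{p,q\in\mathcal P}\mathcal E(\mathcal T;p,q)\asymp\psi_N .$$
*This order is attained by a neural network test that depends only on $n$, $m$, $\eta$ and the ambient dimension.*

For $m=n$, $\gamma<2d$ and $\rho>0$, the bound $O(n^{-\gamma/d})$ is therefore replaced by
$$\rho^{2n}\exp\big\{O(n^{2d/(\gamma+2d)})\big\}.$$
Neither the base $\rho$ nor the power $2d/(\gamma+2d)$ can be lowered, even if only fixed alternatives are considered.

| Test | Result |
|---|---|
| NN IPM test, $m=n$ (Wang et al., 2023) | $\mathcal R=O(n^{-\gamma/d})$ |
| Kernel test (Zhu et al., 2021) | $\mathcal E=o(1)$ at each fixed pair with $\rho>0$ |
| Studentized NN IPM test (Theorem 1) | $\sup\mathcal E\lesssim\psi_N$ for $\theta\gamma\neq d$ |
| Every level-$\eta$ test (Theorem 3) | $\sup\mathcal E\gtrsim\psi_N$ |
| IPM tests with the usual deterministic thresholds (Theorem 4) | $\sup\mathcal E\gtrsim N^{-\theta\gamma/(2\theta\gamma+d)}$ |

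The rate comes from regions where one density nearly vanishes, which the assumptions of Wang et al. allow. A missed detection typically occurs when both samples look as if drawn from $p^{1-\theta}q^\theta/\rho$. If $p\asymp1$ and $q\asymp h^\gamma$ on a region, this distribution gives the region mass of order $h^{\theta\gamma}$. Meanwhile $\log q$ can oscillate by a constant on each cell of side $h$. The critical scale has one observation per cell, that is, $Nh^{\theta\gamma+d}\asymp1$.

### 1.2 Related work

The closest results concern error exponents. Zhu et al. (2021) showed that $-\log\rho$ is the optimal exponent, and that tests based on the maximum mean discrepancy (MMD) attain it. On finite alphabets, Grootveld et al. (2026) attained it with a Hoeffding-type test. Harsha et al. (2026) computed the $\sqrt n$ correction for a class of divergence tests. Their coefficient diverges with the alphabet size, and they point to infinite alphabets as a difficulty. We know of no earlier matching bounds on the correction over a nonparametric class. Our comparison with the best exponent at each alternative is in the spirit of Feder and Merhav (2002).

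A second line of work studies the smallest detectable separation between $p$ and $q$ (Arias-Castro et al., 2018; Tang and Yang, 2023; Cheng and Xie, 2024). Kim (2026) tracks its dependence on both error probabilities for uniformity testing. Separation rates that are sharp up to constants do not identify the constant multiplying $N$ in $\log\mathcal R$, so they do not reach the term studied here.

Several of our tools are borrowed. Normalizing a critic by its empirical second moment is the idea of the Fisher IPM (Mroueh and Sercu, 2017). Code-length penalties go back to Barron and Cover (1991), and chaining of truncated log-likelihood ratios appears in Wong and Shen (1995). The pairing argument in Lemma 1 follows Kim et al. (2022). The lower bounds use a change of measure as in Strassen (1962) and random-sign bumps as in Ingster (1987). The form of Theorem 3(iii) follows the individual lower bounds of Antos et al. (2000).

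### 1.3 Roadmap and notations

Section 2 contains definitions and Section 3 states the results. Sections 4 to 6 give the proofs, and Section 7 concludes.

We write $\hat p,\hat q$ for the empirical distributions, $z_1,\dots,z_N$ for the pooled sample, and $\hat pu=\int u\,d\hat p$. For a function $u$, let
$$S(u)=\theta\sum_{i\le n}u(x_i)-(1-\theta)\sum_{i\le m}u(y_i)=(1-\theta)m(\hat pu-\hat qu),\qquad V(u)=\sum_{i\le N}u(z_i)^2 .$$
We put $\delta_j=2^{-j}$ and $\omega_j(t)=\delta_j/(t+\delta_j)$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\mathcal U$, its atlas, $\gamma$, and the constants $M,\theta_0$ of Section 3.

## 2 Preliminaries

### 2.1 Low-dimensional manifold

Let $\mathcal U\subset\mathbb R^D$ be a compact smooth manifold without boundary, of dimension $d\ge1$. Fix a finite atlas of tangent-space projections, each of which is still a chart on a neighborhood of the closure of its domain. No test below uses this atlas.

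**Definition 1 (Hölder norm).** Let $\gamma=s+\beta$, with $s$ a positive integer and $\beta\in(0,1]$. The norm $\|f\|_{\mathcal H}$ is the least number that bounds, in every chart, all derivatives of $f$ of order at most $s$ and the $\beta$-Hölder constants of those of order $s$.

We use two elementary facts. Multiplying by a fixed smooth cutoff and passing to fixed smooth coordinates around its support increases the norm by at most a constant factor. Also, rescaled copies of finitely many fixed smooth bumps, placed in disjoint coordinate cubes of side $h\le1$, have a sum of norm $O(h^{-\gamma})$.

### 2.2 Discrepancy between distributions

The IPM of a class $\mathcal F$ is $d_{\mathcal F}(p,q)=\sup_{f\in\mathcal F}(\mathbb E_pf-\mathbb E_qf)$. The unit ball of $\|\cdot\|_{\mathcal H}$ gives the Hölder IPM $d_{\mathcal H}$.

The affinity lies in $[0,1]$. If $\rho>0$, put $r=p^{1-\theta}q^\theta/\rho$, and put $f=\log(p/q)$ on $\{r>0\}$. When all observations lie in this set,
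$$\prod_ip(x_i)\prod_iq(y_i)=\rho^Ne^{S(f)}\prod_ir(z_i).\tag{1}$$
If both samples are drawn from $r$, then $S(f)$ has mean zero and variance $N\theta(1-\theta)\operatorname{Var}_r(f)$. For $\theta\ge\theta_0$ and $k=2,3$ we have $p^{1-\theta}q^\theta|\log(p/q)|^k\le C(p+q)$, so
$$\mathbb E_r|f|^k\le C/\rho .\tag{2}$$

### 2.3 Neural networks and codes

Let $\mathcal N$ be the countable set of feedforward ReLU networks $\mathbb R^D\to\mathbb R$ with dyadic rational parameters. It is dense in the continuous functions on any cube.

A *code* is a map $\ell:\mathcal N\to[0,\infty)$ with $\sum_ge^{-\ell(g)}\le1$. The basic example is the bit length $\ell_{\rm bit}(g)$ of a prefix-free description of $g$. The description lists the depth, the widths, and the position and value of each nonzero parameter.

## 3 Main results

**Assumption 1.** The manifold $\mathcal U$ is as in Section 2.1 and lies in $[-B,B]^D$, with $B\ge1$. The sample sizes satisfy $\theta\in[\theta_0,1/2]$ for some $\theta_0>0$.

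**Assumption 2.** Both $p$ and $q$ belong to the set $\mathcal P$ of $\mu$-densities with Hölder norm at most $M$.

With $m=n$ and $M=\operatorname{vol}(\mathcal U)$, this is the setting of Wang et al. (2023). The densities may vanish.

### 3.1 Studentized NN IPM test

Given a code $\ell$ and a level $\eta$, put $t(g,g')=\ell(g)+\ell(g')+\log(1/\eta)$, and define the data-dependent critic class
$$\widehat{\mathcal F}_\ell=\{0\}\cup\left\{\frac{g-g'}{\sqrt{t(g,g')\,V(g-g')}}:\ g,g'\in\mathcal N,\ V(g-g')>0\right\}.$$
The test $\mathcal T_\ell$ rejects $H_0$ when
$$d_{\widehat{\mathcal F}_\ell}(\hat p,\hat q)>2/m .$$

**Theorem 1 (Test Properties of $\mathcal T_{\ell_\star}$).** *For each $D$ there is a code $\ell_\star\le\ell_{\rm bit}+1$ with the following properties at every level $\eta\in(0,1/2)$.*

- Risk: *The type-I risk of $\mathcal T_{\ell_\star}$ is at most $\eta$ under every distribution on $\mathbb R^D$.*
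- Power: *Under Assumptions 1 and 2, with $\Lambda_N=1+\min\{\log N,|\theta\gamma-d|^{-1}\}$,*
$$\mathcal R(\mathcal T_{\ell_\star};p,q)\le\left[\rho(p,q)+C\sqrt{\Lambda_N}\,\psi_N+C\sqrt{\frac{\log(1/\eta)}N}\right]^N .$$

The code $\ell_\star$ is built from nets of Hölder balls. The next result shows that plain bit length loses only logarithmic factors, and it makes the dependence on $D$ explicit.

**Theorem 2 (Test Properties under the Bit-Length Code).** *Let $\eta\in(0,1/2)$, and let $\ell\le\ell_{\rm bit}+1$ be a code. Under Assumptions 1 and 2, the following hold.*

- Risk: *The type-I risk of $\mathcal T_\ell$ is at most $\eta$.*
- Power: *We have*
$$\mathcal E(\mathcal T_\ell;p,q)\le C\psi_N\log^2(ND)+C\sqrt{\frac{D\log^3(2D)+\log(1/\eta)}N}.$$
- Power at close alternatives: *With $\Delta=d_{\mathcal H}(p,q)$, we have $\mathcal R(\mathcal T_\ell;p,q)\le e^{-m\Delta^2/64}$ whenever*
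$$\Delta\ge C\left(\frac{\log^3(ND)}N\right)^{\frac\gamma{2\gamma+d}}+C\sqrt{\frac{D\log^3(ND)+\log(1/\eta)}N}.\tag{3}$$

*Here $C$ depends on $\mathcal U$ only through $d$, $B$ and the geometric constants in Lemma 4(a).*

Theorem 2 also applies to $\ell_\star$. For $m=n$ large, condition (3) is weaker than the separation required by Wang et al. (2023), so the same test covers all the alternatives that they treat.

### 3.2 Lower bounds for all tests

Fix a smooth density $q_0$ that vanishes on a nonempty open set and takes more than one positive value. Put $M_0=1+\|q_0\|_{\mathcal H}$. The uniform density is denoted by $1$.

**Theorem 3 (Optimality).** *Let Assumption 1 hold, let $M\ge M_0$, and fix $\eta\in(0,1/2)$. Constants may also depend on $\eta$.*

*(i) Every level-$\eta$ test satisfies $\mathcal E(\mathcal T;p,q)\ge-CN^{-1/2}$ for all $p,q\in\mathcal P$.*

*(ii) For $N\ge C$ and every level-$\eta$ test, some $q\in\mathcal P$ satisfies $\mathcal E(\mathcal T;1,q)\ge c\psi_N$.*

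*(iii) Let $N\to\infty$ with $\theta$ fixed and $\theta\gamma<d$. For any level-$\eta$ tests $\mathcal T_N$ and any sequence $\epsilon_N\to0$, there is a fixed $q\in\mathcal P$ with $\mathcal E(\mathcal T_N;1,q)>\epsilon_N\psi_N$ for infinitely many $N$.*

Part (i) is the standard converse, included for completeness. Parts (ii) and (iii) show that the correction in Theorem 1 cannot be avoided, even by a test that knows $\mathcal U$, $\gamma$ and $M$.

### 3.3 Lower bound for ordinary IPM tests

Let $\mathcal F=-\mathcal F$ be a uniformly bounded class of continuous functions on $\mathcal U$. It may depend on $n$ and $m$, but not on the data. Let $E_*$ be the supremum of $\mathbb E\,d_{\mathcal F}(\hat p,\hat q)$ over all null distributions on $\mathcal U$.

**Theorem 4 (Suboptimality of Ordinary IPM Tests).** *Let Assumption 1 hold and let $M\ge M_0$. Suppose $\mathcal T$ rejects when $d_{\mathcal F}(\hat p,\hat q)\ge t_N$, where $t_N>0$ is deterministic and $t_N\ge2.1E_*$. Then for $N\ge C$,*
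$$\sup_{q\in\mathcal P}\mathcal E(\mathcal T;1,q)\ge cN^{-\theta\gamma/(2\theta\gamma+d)},$$
*with $c,C$ independent of $\mathcal F$.*

This rate exceeds $\psi_N$ by a power of $N$ for all parameter values.

**Remark 1.** For large $n$, Theorem 4 covers the NN IPM test of Wang et al. Their entropy calculation gives $E_*=O(n^{-\gamma/(2\gamma+d)}\log^{3/2}n)$, while their threshold carries $\log^2n$. It also covers the MMD test of Gretton et al. (2012, Corollary 9), with $m=n$, $\eta<1/2$ and any continuous kernel taking values in $[0,1]$. There $E_*\le\sqrt{2/n}$ and $t_N=\sqrt{2/n}\,(1+\sqrt{2\log(1/\eta)})$. A sharper analysis of these tests therefore cannot give Theorem 1.

## 4 Proof of Theorem 1

We first treat an arbitrary code and then construct $\ell_\star$.

### 4.1 Type-I risk

**Lemma 1.** *For every code $\ell$, the test $\mathcal T_\ell$ has type-I risk at most $\eta$.*

*Proof.* Fix $u$ and suppose $p=q$. The quantity $m(\hat pu-\hat qu)$ is the average, over injections $I:\{1,\dots,m\}\to\{1,\dots,n\}$, of $\sum_kD_k$, where $D_k=u(x_{I(k)})-u(y_k)$. Swapping $x_{I(k)}$ with $y_k$ preserves $V(u)$ and the law of the data. Also $\sum_kD_k^2\le2V(u)$. With $0/0=0$, Jensen's inequality gives
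$$\mathbb E\exp\frac{\lambda m(\hat pu-\hat qu)}{\sqrt{V(u)}}\le\mathbb E\prod_k\cosh\frac{\lambda D_k}{\sqrt{V(u)}}\le e^{\lambda^2}.$$
Taking $\lambda=\sqrt t$ yields $\Pr\{m(\hat pu-\hat qu)>2\sqrt{tV(u)}\}\le e^{-t}$. Apply this with $u=g-g'$ and $t=t(g,g')$. A union bound finishes the proof, since $\sum_{g,g'}e^{-t(g,g')}\le\eta$. ∎

### 4.2 Type-II risk

Call $g\in\mathcal N$ a *level-$j$ approximant* of $p$ if
$$|g-\log(p+\delta_j)|\le(M+3)\,\omega_j(p)\quad\text{on }\mathcal U.$$
For this it suffices that some function $\tilde p$ satisfies
$$|\tilde p-p|\le\delta_j\quad\text{and}\quad|g-\log(\tilde p_++\delta_j)|\le\delta_j\quad\text{on }\mathcal U.\tag{4}$$
Indeed, $\tilde p_++\delta_j\ge(p+\delta_j)/2$, so the two logarithms differ by at most $2\omega_j(p)$. Moreover $\delta_j\le(M+1)\omega_j(p)$.

**Proposition 1 (Oracle Inequality).** *Let $p,q\in\mathcal P$ and $\ell(0)\le H_1\le\dots\le H_J$. Suppose that for each $1\le j\le J$, both densities have level-$j$ approximants of code length at most $H_j$. Then*
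$$\mathcal E(\mathcal T_\ell;p,q)\le C\delta_J^\theta+\frac C{N\delta_J^\theta}\sum_{j=1}^J\big(H_j+\log(1/\eta)\big)\delta_j^\theta,$$
*where $C$ depends only on $M$ and $\theta_0$.*

*Proof.* **Step 1: chaining on the acceptance event.** Let $g_j$ and $g_j'$ be the approximants of $p$ and $q$, with $g_0=g'_0=0$. Put $u_j=g_j-g_{j-1}$ and $v_j=g'_j-g'_{j-1}$. Then
$$|u_j|\le C\omega_j(p),\qquad|v_j|\le C\omega_j(q).\tag{5}$$
For $j\ge2$ this follows from $\omega_{j-1}\le2\omega_j$ and $0\le\log\frac{t+\delta_{j-1}}{t+\delta_j}\le\omega_j(t)$. For $j=1$ it holds because $g_1,g_1'$ are bounded and $\omega_1\ge1/(2M+1)$ on $[0,M]$.

Set $t_j=2H_j+\log(1/\eta)$ and $\lambda_j=(\delta_J/\delta_j)^\theta$. If the test accepts, then
$$|S(u_j)|\le2\sqrt{t_jV(u_j)}\le t_j/\lambda_j+\lambda_jV(u_j),$$
and the same holds for $v_j$. Define
$$F=g_J-g'_J,\qquad W=\sum_j\lambda_j(u_j^2+v_j^2),\qquad A=2\sum_jt_j/\lambda_j .$$
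Summing over $j$ shows that acceptance implies $S(F)\le A+\sum_iW(z_i)$.

**Step 2: exponential bound.** The indicator of acceptance is at most $\exp\{A+\sum_iW(z_i)-S(F)\}$. Independence and the weighted AM–GM inequality give
$$\mathcal R\le e^A\Big(\int pe^{-\theta F+W}d\mu\Big)^n\Big(\int qe^{(1-\theta)F+W}d\mu\Big)^m\le e^A\Big(\int Ge^Wd\mu\Big)^N,\tag{6}$$
where $G=(1-\theta)pe^{-\theta F}+\theta qe^{(1-\theta)F}$.

**Step 3: cancellation of first-order errors.** Fix a point of $\mathcal U$ and write
$$\bar p=p+\delta_J,\quad\bar q=q+\delta_J,\quad\bar r=\bar p^{1-\theta}\bar q^\theta,\quad a=\omega_J(p),\quad b=\omega_J(q).$$
Then $p=\bar p(1-a)$, $q=\bar q(1-b)$, and $F=\log(\bar p/\bar q)+\nu$ with $|\nu|\le C(a+b)$. Hence
$$\frac G{\bar r}=(1-\theta)(1-a)e^{-\theta\nu}+\theta(1-b)e^{(1-\theta)\nu},\qquad\frac{p^{1-\theta}q^\theta}{\bar r}=(1-a)^{1-\theta}(1-b)^\theta .$$
Both expressions equal $1-(1-\theta)a-\theta b+O(a^2+b^2)$. When $a,b\le1/2$ this is Taylor's formula, in which the terms linear in $\nu$ cancel. Otherwise it holds because both expressions are bounded. Thus
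$$G\le p^{1-\theta}q^\theta+C\bar r(a^2+b^2),\qquad G\le C\bar r .$$
By (5), $W\le C\sum_j\lambda_j\le C$, so $e^W\le1+CW$. Since $\lambda_J=1$, we obtain
$$Ge^W\le p^{1-\theta}q^\theta+C\bar r\sum_{j\le J}\lambda_j\big(\omega_j(p)^2+\omega_j(q)^2\big).\tag{7}$$

**Step 4: summation over scales.** We have $\bar r\le C\min(\bar p,\bar q)^\theta$, because $\theta\le1/2$ and $\bar p,\bar q\le M+1$. Also $\omega_j(p)\le\min(1,\delta_j/\bar p)$ for $j\le J$. Therefore
$$\bar r\sum_{j\le J}\lambda_j\omega_j(p)^2\le C\delta_J^\theta\sum_j\min\big\{(\bar p/\delta_j)^\theta,(\delta_j/\bar p)^{2-\theta}\big\}\le C\delta_J^\theta,$$
since the last sum splits into two geometric series. The same bound holds for $q$.

Now (6) and (7) give $\mathcal R^{1/N}\le e^{A/N}(\rho+C\delta_J^\theta)$. If $A\le N$, the claim follows from $e^{A/N}\le1+2A/N$. If $A>N$, it follows from $\mathcal R\le1$. ∎

**Remark 2.** If $p,q\ge b_0>0$, then $\omega_j(p),\omega_j(q)\le\delta_j/b_0$. The proof then works with $\lambda_j=(\delta_J/\delta_j)^\vartheta$ for any $\vartheta\in(0,2)$. The exponent $\vartheta$ replaces $\theta$ on the right side of Proposition 1, with a constant depending on $b_0$ and $\vartheta$. So the dependence of $\psi_N$ on $\theta$ is caused by small values of the densities.

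**Lemma 2 (Choice of $J$).** *Let $\Lambda\ge1$ and $\Lambda'\ge0$. Suppose that for every $1\le J\le(\log_2N)/(2\theta_0)$, Proposition 1 applies and its sum is at most $C(\Lambda\max\{1,\delta_J^{\theta-d/\gamma}\}+\Lambda')$. Then $\mathcal E\le C'\varepsilon$, where $\varepsilon=\sqrt\Lambda\,\psi_N+\sqrt{\Lambda'/N}$.*

*Proof.* The claim is trivial if $\varepsilon\ge1/2$. Otherwise, take the largest $J$ with $\delta_J^\theta\ge\varepsilon$. Then $\delta_J^\theta\le2\varepsilon$, and $J$ is in the stated range because $N^{-1/2}\le\varepsilon<1/2$. Put $k=\max\{1,d/(\theta\gamma)\}$, so that $\psi_N=N^{-1/(1+k)}$. Proposition 1 gives
$$\mathcal E\le C\Big(\varepsilon+\frac\Lambda{N\varepsilon^k}+\frac{\Lambda'}{N\varepsilon}\Big).$$
The middle term is at most $\Lambda^{1-k/2}\psi_N\le\varepsilon$, and the last is at most $\varepsilon$. ∎

### 4.3 Construction of the code

**Lemma 3.** *There is a code $\ell_\star\le\ell_{\rm bit}+1$, depending only on $D$, with the following property. For all $\mathcal U,\gamma,M$, each $p\in\mathcal P$ has, for every $j\ge1$, a level-$j$ approximant of code length at most $C2^{jd/\gamma}$.*

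*Proof.* A *frame* $\mathfrak f$ consists of positive integers $d,s,R,k$, a finite set $\mathcal A\subset\mathbb Z^D$, and coordinate projections $\pi_\alpha:\mathbb R^D\to\mathbb R^d$ for $\alpha\in\mathcal A$. There are countably many frames, so we can give them positive weights $w_{\mathfrak f}$ with sum one. The tent functions $\chi_\alpha(x)=\prod_i(1-|2^kx_i-\alpha_i|)_+$, for $\alpha\in\mathbb Z^D$, form a partition of unity.

*Finite families of networks.* For a frame and $\beta\in(0,1]$, let $\mathcal B_\beta$ be the set of functions on $[-R,R]^d$ whose derivatives of order at most $s$ are bounded by $R$, and whose derivatives of order $s$ have modulus of continuity $R\min(1,t)^\beta$. These sets are nested. By Kolmogorov and Tikhomirov (1961), the $\delta$-packing number of $\mathcal B_\beta$ in the supremum norm is at most $\exp(C\delta^{-d/(s+\beta)})$, with $C=C(d,s,\beta,R)$.

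For integers $j,H\ge1$, take the union of those $\mathcal B_\beta$ whose $\delta_j$-packing number is at most $e^H$. Skip the pair $(j,H)$ if there are none. Every finite subset of the union lies in one of these sets. Hence the union has a $\delta_j$-net with at most $e^H$ elements.

For each tuple $(P_\alpha)_{\alpha\in\mathcal A}$ of net elements, form $\tilde p=\sum_{\alpha\in\mathcal A}\chi_\alpha\,(P_\alpha\circ\pi_\alpha)$. Choose one network within $\delta_j$ of $\log(\tilde p_++\delta_j)$ on $[-R,R]^D$. This gives a family $\mathcal G_{\mathfrak f,j,H}$ of at most $e^{|\mathcal A|H}$ networks. Define
$$e^{-\ell_\star(g)}=\frac12e^{-\ell_{\rm bit}(g)}+\frac12\sum_{\mathfrak f,j,H}\frac{w_{\mathfrak f}}{j(j+1)H(H+1)}\cdot\frac{\mathbf 1\{g\in\mathcal G_{\mathfrak f,j,H}\}}{|\mathcal G_{\mathfrak f,j,H}|}.$$
This is a code, and $\ell_\star\le\ell_{\rm bit}+1$.

*A frame for the given manifold.* At each point of $\mathcal U$, some coordinate projection is injective on the tangent space. By the inverse function theorem and compactness, finitely many open balls $O_i$ cover $\mathcal U$ so that a coordinate projection is a chart on each $\mathcal U\cap3O_i$. Here $3O_i$ is the concentric ball of triple radius.

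Take $k$ so large that each tent support meeting $\mathcal U$ lies in some $O_i$. Let $\mathcal A$ index these tents, and let $\pi_\alpha$ be the projection of the corresponding ball. Multiply $p$ by a smooth cutoff that equals one on $O_i$ and is supported in $2O_i$. Express the product in the chart and extend it by zero. For $R$ large enough, independently of $p\in\mathcal P$, we have $\mathcal U\subset[-R,R]^D$, and the resulting function $P^0_\alpha$ lies in $\mathcal B_\beta$. It satisfies $p=P^0_\alpha\circ\pi_\alpha$ on $\mathcal U\cap\operatorname{supp}\chi_\alpha$.

With $H=\lceil C2^{jd/\gamma}\rceil$, each $P^0_\alpha$ is within $\delta_j$ of the net. So some $g\in\mathcal G_{\mathfrak f,j,H}$ satisfies (4), and
$$\ell_\star(g)\le|\mathcal A|H+\log\frac{2j(j+1)H(H+1)}{w_{\mathfrak f}}\le C2^{jd/\gamma}.\qquad∎$$

*Proof of Theorem 1.* Lemma 1 gives the level. By Lemma 3 we may take $H_j=C2^{jd/\gamma}$ in Proposition 1. For $J\le C\log N$,
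$$\sum_{j\le J}2^{j(d/\gamma-\theta)}\le\max\{1,\delta_J^{\theta-d/\gamma}\}\sum_{i=0}^{J-1}2^{-i|d/\gamma-\theta|}\le C\Lambda_N\max\{1,\delta_J^{\theta-d/\gamma}\}.$$
Apply Lemma 2 with $\Lambda=\Lambda_N$ and $\Lambda'=\log(1/\eta)$. ∎

## 5 Proof of Theorem 2

We rely on two published approximation results.

**Lemma 4.** *Let $0<\epsilon<1/2$.*

*(a) (Chen et al., 2022, Theorem 1.) Every $f$ with $\|f\|_{\mathcal H}\le1$ is within $\epsilon$ on $\mathcal U$ of a ReLU network with $O(\log(D/\epsilon))$ layers, width $O(\epsilon^{-d/\gamma}+D)$, and $O((\epsilon^{-d/\gamma}+D)\log(D/\epsilon))$ nonzero parameters of size $O(1)$. The constants depend on $d$, $\gamma$, $B$, the reach and volume of $\mathcal U$, and derivative bounds for the charts and a partition of unity.*

*(b) (Schmidt-Hieber, 2020, Theorem 5, in dimension one.) Fix an integer $a\ge1$ and a smooth function on $[0,1]$. The function is within $\epsilon$ of a ReLU network with $O(\log(1/\epsilon))$ layers, width $O(\epsilon^{-1/a})$, and $O(\epsilon^{-1/a}\log(1/\epsilon))$ nonzero parameters of size at most one.*

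**Lemma 5.** *Let $H_j=C(2^{jd/\gamma}+D)(j+\log D)^3$, with $C$ large enough. Every $f$ with $\|f\|_{\mathcal H}\le1$ is within $\delta_j$ on $\mathcal U$ of some $g\in\mathcal N$ with $\ell_{\rm bit}(g)\le H_j$. Every $p\in\mathcal P$ has a level-$j$ approximant with $\ell_{\rm bit}\le H_j$.*

*Proof.* We first bound the effect of rounding. Consider a network with $L$ layers, all widths including the input at most $w$, and parameters bounded by $\kappa\ge1$. Round the parameters toward zero to multiples of $2^{-b}$. On $[-B,B]^D$, the outputs of layer $l$ are bounded by $B((w+1)\kappa)^l$. The rounding errors satisfy $e_0=0$ and
$$e_l\le w\kappa e_{l-1}+2^{-b}(w+1)B((w+1)\kappa)^{l-1}.$$
Hence $e_L\le2^{-b}LB((w+1)\kappa)^L$.

Put $\lambda=j+\log D$. Suppose that $L$, $\log w$ and $\log\kappa$ are $O(\lambda)$, and that there are $O((2^{jd/\gamma}+D)\lambda)$ nonzero parameters. Then some $b=O(\lambda^2)$ gives $e_L\le\delta_j/2$, and the rounded network has bit length at most $H_j$. With Lemma 4(a), this proves the first claim.

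For the second, Lemma 4(a) gives a network $\tilde p$ with $|\tilde p-p|\le\delta_j$. On $\mathcal U$, the value $t=\tilde p_++\delta_j$ lies in $[2^{-j},2^{k_0}]$, where $k_0=\lceil\log_2(M+1)\rceil$. On this interval,
$$\log t=-j\log2+\sum_{k=-j}^{k_0-1}\log\big(1+(2^{-k}t-1)_+-(2^{-k}t-2)_+\big).$$
Replace each copy of $u\mapsto\log(1+u)$ by the network of Lemma 4(b), with accuracy $\delta_j/(2j+2k_0)$ and $a\ge2\gamma/d$. This adds $O(j)$ layers and $O(2^{jd/\gamma})$ parameters of size $O(2^j)$. Rounding as above gives a network that satisfies (4). ∎

*Proof of Theorem 2.* The level follows from Lemma 1. For $J\le C\log N$, Lemma 5 gives
$$\sum_{j\le J}H_j\delta_j^\theta\le C\log^4(ND)\max\{1,\delta_J^{\theta-d/\gamma}\}+CD\log^3(2D).$$
Lemma 2 then gives the bound on $\mathcal E$.

Now assume (3). Choose $f$ in the unit Hölder ball with $\mathbb E_pf-\mathbb E_qf\ge7\Delta/8$. Since $N^{-1/2}\le\Delta\le2$, Lemma 5 provides $g$ with $|g-f|\le\Delta/16$ on $\mathcal U$ and
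$$t(g,0)\le C(\Delta^{-d/\gamma}+D)\log^3(ND)+\log(1/\eta).$$
Then $|g|\le2$ on $\mathcal U$ and $\mathbb E_pg-\mathbb E_qg\ge3\Delta/4$. By (3), acceptance implies
$$\hat pg-\hat qg\le4\sqrt{N\,t(g,0)}/m\le\Delta/4.$$
By Hoeffding's inequality, this event has probability at most
$$\exp\Big\{-\frac{2(\Delta/2)^2}{16(1/n+1/m)}\Big\}\le e^{-m\Delta^2/64}.\qquad∎$$

## 6 Proofs of Theorems 3 and 4

### 6.1 A family of alternatives

Let $q_\circ$ be a density of finite Hölder norm that vanishes on a nonempty open set $O$, and let $0<\kappa\le1$. In this subsection, constants may also depend on $q_\circ$ and $\kappa$.

Choose coordinates inside $O$ in which $\mu$ is a constant multiple of Lebesgue measure. To obtain them, start from any chart and replace the first coordinate by the integral of the volume density along that coordinate. After rescaling, the chart contains a unit cube $Q$. Take $Q$ small in $\mathcal U$, and choose a smooth $\chi:\mathcal U\to[0,1]$ with $\chi=1$ on $Q$ and $\operatorname{supp}\chi\subsetneq O$.

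Fix a smooth bump $\phi$, compactly supported in the open unit cube, with $\|\phi\|_\infty=1$ and odd under reflection through the center. Divide $Q$ into $K=h^{-d}$ cells of side $h$, and let $\phi_k$ be the copy of $\phi$ rescaled to cell $k$. For $\xi\in\{\pm1\}^K$ put
$$\Phi_\xi=\sum_k\xi_k\phi_k,\qquad q_*=(1-a')q_\circ+a\chi,\qquad q_\xi=q_*e^{\Phi_\xi},$$
where $a=c_0h^\gamma$ and $a'=a\int\chi e^{\Phi_\xi}d\mu$. By the symmetry of $\phi$, neither $a'$ nor $\rho=\rho(1,q_\xi)$ depends on $\xi$. We have
$$q_\xi-q_\circ=-a'q_\circ+a\chi+a\sum_k(e^{\xi_k\phi_k}-1).$$
So for a small constant $c_0$, each $q_\xi$ is a density that vanishes on a nonempty open set, and
$$\|q_\xi-q_\circ\|_{\mathcal H}\le\kappa,\qquad\|q_\xi-q_\circ\|_\infty\le Ch^\gamma.\tag{8}$$
Also $\rho\ge\|q_\xi\|_\infty^{\theta-1}\ge c$. The density $r_\xi=q_\xi^\theta/\rho$ satisfies $r_\xi\asymp h^{\theta\gamma}$ on $Q$.

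**Lemma 6 (One Observation per Cell).** *Let $1/h=\lceil N^{1/(\theta\gamma+d)}\rceil$. If $N\ge C$ and $K\ge C\sqrt N$, then every test of level $\eta<1/2$ has $\mathcal E(\mathcal T;1,q_\xi)\ge cK/N$ for some $\xi$.*

*Proof.* Draw $\xi$ uniformly. Let $P_0$ be the law of the data when both samples come from $r_\xi$. Let $P_1$ be their law under the pair $(1,q_\xi)$. Put $X_k=\sum_i\phi_k(x_i)$ and $Y_k=\sum_i\phi_k(y_i)$. The densities of $P_0$ and $P_1$ are, respectively,
$$\rho^{-N}\prod_iq_*(z_i)^\theta\prod_k\cosh\big(\theta(X_k+Y_k)\big)\qquad\text{and}\qquad\prod_iq_*(y_i)\prod_k\cosh Y_k .$$
Where the first is positive, the second divided by the first equals $\rho^Ne^Z$, with
$$Z=\sum_k\Gamma_k-S(\log q_*),\qquad\Gamma_k=\log\cosh Y_k-\log\cosh\big(\theta(X_k+Y_k)\big).$$
We study $Z$ when all observations are drawn from $r_\xi$, for a fixed $\xi$.

*Mean.* Given the unordered pooled sample, the $y$-sample is a uniformly random subset of size $m$. So $Y_k$ has conditional mean $\theta(X_k+Y_k)$. By Jensen's inequality, $\Gamma_k$ has nonnegative conditional mean.

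Suppose cell $k$ contains exactly one observation, and the value $t$ of $\phi_k$ there satisfies $|t|\ge1/2$. Since $(\log\cosh)''\ge\cosh^{-2}(1)$ on $[-1,1]$, the conditional mean of $\Gamma_k$ is then
$$\theta\log\cosh t-\log\cosh(\theta t)\ge\frac{\theta(1-\theta)}{8\cosh^2(1)}.$$
The cell and its subset $\{|\phi_k|\ge1/2\}$ both have $r_\xi$-mass of order $h^{\theta\gamma+d}\asymp1/N$. This configuration therefore has probability at least $c$. As $\mathbb ES(\log q_*)=0$, we get $\mathbb EZ\ge c_1K$ for a constant $c_1>0$.

*Variance.* Changing one observation changes $\sum_k\Gamma_k$ by at most $4$. By the Efron–Stein inequality, its variance is at most $CN$. The same bound holds for $S(\log q_*)$, by (2) and $|\Phi_\xi|\le1$.

Since $K\ge C\sqrt N$, Chebyshev's inequality gives $Z\ge c_1K/2$ with probability at least $3/4$. This holds for every $\xi$, hence under $P_0$. The test accepts with $P_0$-probability at least $1/2$, because $P_0$ is a mixture of null laws. Thus
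$$2^{-K}\sum_\xi\mathcal R(\mathcal T;1,q_\xi)=P_1(\text{accept})\ge\tfrac14\rho^Ne^{c_1K/2}.$$
Choose $\xi$ with risk at least this average, take $N$-th roots, and use $\rho\ge c$. ∎

### 6.2 Proof of Theorem 3

*(i)* We may assume $\rho>0$. Under the null distribution $r$ of Section 2.2, the test accepts with probability at least $1/2$. By (2) and Chebyshev's inequality, $S(f)\ge-C\sqrt{N/\rho}$ with probability at least $3/4$. Then (1) gives $\mathcal R\ge\frac14\rho^Ne^{-C\sqrt{N/\rho}}$. Hence $\mathcal R^{1/N}\ge\rho-CN^{-1/2}$.

*(ii)* First consider the pair $(1,q_0)$. The variance $\operatorname{Var}_r(f)$ is positive and continuous in $\theta\in[\theta_0,1/2]$, and (2) bounds the third moments. By the Berry–Esseen theorem, for small $c$ and large $N$, the event $S(f)\ge c\sqrt N$ has probability at least $1/4+\eta/2$ under $r$. Since the test rejects with probability at most $\eta$, (1) gives
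$$\mathcal R(\mathcal T;1,q_0)\ge(1/4-\eta/2)\rho^Ne^{c\sqrt N}.$$
So $\mathcal E(\mathcal T;1,q_0)\ge cN^{-1/2}$. This proves (ii) when $N^{d/(\theta\gamma+d)}\le C\sqrt N$.

Otherwise, apply Lemma 6 with $q_\circ=q_0$ and $\kappa=1$. Then $q_\xi\in\mathcal P$ by (8), and $K/N\ge\psi_N$.

*(iii)* We construct densities $q^{(l)}$ and sample sizes $N_1<N_2<\cdots$, starting from $q^{(0)}=q_0$. At step $l$, apply Lemma 6 with $q_\circ=q^{(l-1)}$ and $\kappa=2^{-l}$. Its hypotheses hold for large $N$, because $\theta\gamma<d$. Since $\epsilon_N\to0$, every large enough $N_l$ yields a density $q^{(l)}$, again vanishing on a nonempty open set, with
$$\mathcal E(\mathcal T_{N_l};1,q^{(l)})>\epsilon_{N_l}\psi_{N_l}.$$
For fixed $N$, the excess is continuous in $q$ in the supremum norm. So this inequality persists for densities within some distance $\tau_l>0$ of $q^{(l)}$.

By (8), we can take each $N_l$ with $l\ge2$ so large that $\|q^{(l)}-q^{(l-1)}\|_\infty\le2^{-l}\min_{i<l}\tau_i$. The sequence converges in Hölder norm to a density $q$ with $\|q\|_{\mathcal H}\le M_0$. This limit is within $\tau_l$ of $q^{(l)}$ for every $l$, which proves (iii). ∎

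### 6.3 Proof of Theorem 4

Use the family of Section 6.1 with $q_\circ=q_0$, $\kappa=1$ and $1/h=\lceil N^{1/(2\theta\gamma+d)}\rceil$. Put
$$w=h^{\theta\gamma}\asymp\sqrt{K/N}\asymp N^{-\theta\gamma/(2\theta\gamma+d)}.$$
For a signed measure $\nu$, let $\|\nu\|=\sup_{f\in\mathcal F}\int f\,d\nu$, which is a seminorm. We identify densities with measures. Let $\sigma_k=\operatorname{sign}\phi_k$ and $\sigma_\xi=\sum_k\xi_k\sigma_k$.

**Step 1: a perturbation that the class barely sees.** Draw $n$ points from $\mu$, with empirical distribution $\hat\mu$. Put $A_k=n\hat\mu\sigma_k$ and $v=\mu(\sigma_1\ne0)\asymp1/K$. For large $N$ we have $nv\ge1$, so $\mathbb EA_k^2=nv$ and $\mathbb EA_k^4\le4(nv)^2$. Hölder's inequality gives $\mathbb E|A_k|\ge\sqrt{nv}/2$.

Let $\zeta_k$ be the sign of $A_k$, with ties broken by independent fair coins. Reflecting cells shows that $\zeta$ is independent of the values $|A_k|$ and of the counts in the sets $\{\sigma_k\ne0\}$. Partition $\mathcal U$ into the sets $\{\sigma_k=1\}$, $\{\sigma_k=-1\}$ and the remainder. Given which set each point falls in, the points are distributed as $\mu$ conditioned on those sets. Therefore
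$$\mathbb E[\hat\mu-\mu\mid\zeta]=b\,\sigma_\zeta\,\mu,\qquad b=\frac{\mathbb E|A_1|}{nv}\ge cw .$$
Two applications of Jensen's inequality give $b\,\mathbb E\|\sigma_\zeta\mu\|\le\mathbb E\|\hat\mu-\mu\|\le E_*$. Fix $\xi$ with $b\|\sigma_\xi\mu\|\le E_*$.

**Step 2: acceptance under a tilted pair.** Write $r=r_\xi$ and $q'=r+\epsilon w\sigma_\xi$. For a small constant $\epsilon>0$, this is a density with $r/2\le q'\le3r/2$ and $\|q'-r\|\le0.05E_*$. When the samples come from $(r,q')$,
$$\mathbb E\|\hat p-\hat q\|\le\mathbb E\|\hat p-r\|+\|r-q'\|+\mathbb E\|q'-\hat q\|\le2.05E_* .$$
By Markov's inequality, the test accepts with probability at least $1/42$.

**Step 3: change of measure.** By (1), on the set where the density of the data under $(r,q')$ is positive, the likelihood ratio of $(1,q_\xi)$ to $(r,q')$ is $\rho^Ne^{Z'}$, where
$$Z'=-S(\log q_\xi)-\sum_i\log\frac{q'}r(y_i).$$
On $Q$ we have $\log q_\xi=\log a+\Phi_\xi$ and $r\asymp w$. Also $\int\sigma_\xi\,d\mu=0$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence, we find that under $(r,q')$,
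$$\mathbb EZ'=(1-\theta)m\epsilon w\int|\Phi_\xi|\,d\mu-m\,\mathrm{KL}(q'\|r)\ge(c\epsilon-C\epsilon^2)Nw .$$
For small fixed $\epsilon$, this is at least $c_2Nw$ with $c_2>0$.

By (2), $\operatorname{Var}Z'\le CN$, while $Nw/\sqrt N\asymp\sqrt K\to\infty$. So for large $N$, we have $Z'\ge c_2Nw/2$ with probability at least $83/84$. Together with Step 2, this gives
$$\mathcal R(\mathcal T;1,q_\xi)\ge\tfrac1{84}\rho^Ne^{c_2Nw/2}.$$
Taking $N$-th roots yields $\mathcal E(\mathcal T;1,q_\xi)\ge cw$. ∎

## 7 Conclusion and Additional Discussions

We have determined the minimax correction to the optimal type-II error exponent for Hölder densities on a manifold. Its order depends on the intrinsic dimension, the smoothness and the ratio of the sample sizes. One studentized neural network IPM test attains it, while ordinary IPM tests with the usual deterministic thresholds do not.

**Critical smoothness.** At $\theta\gamma=d$, our upper and lower bounds differ by a factor $\sqrt{\log N}$. We have not closed this gap.

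**Scope of the lower bounds.** Theorem 3 uses the level constraint at densities proportional to $p^{1-\theta}q^\theta$. These are continuous but need not be $\gamma$-Hölder, so the theorem does not cover tests that are valid only for null densities in $\mathcal P$. Theorem 4 does not cover permutation thresholds, although Theorem 3 does.

**Computation.** The Cauchy–Schwarz inequality gives $m|\hat pu-\hat qu|\le\sqrt{2mV(u)}$, so only the finitely many networks with code length below $m/2$ can cause a rejection. Our guarantees assume exact maximization over these networks. We do not know whether a polynomial-time test attains $\psi_N$.
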